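# BOUNDARY LAYER COSTS IN CONSTRAINED AND IMPULSIVE LINEAR QUADRATIC CONTROL PROBLEMS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. A linear quadratic problem with state constraints and a noncoercive cost has two known extensions to arcs of bounded variation. They differ in whether the first and last jumps may leave the constraint set. We ask which of them is the limit of regularized problems, and find that in general neither is. For time-independent convex data satisfying primal and dual Slater conditions, we describe all subsequential limits of the value functions along any epi-convergent sequence of convex Lagrangians. In each limit the first and last jumps are charged a Finsler distance, which is computed directly from the approximating Lagrangians. When the approximating problems are coercive and free of state constraints, we identify the dual distance and prove that the limits are conjugate. In particular, Goebel's self-dual smoothing selects a value strictly between the two known extensions wherever these differ.

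## 1. INTRODUCTION

We consider Linear Quadratic (LQ) problems with input and state constraints whose cost need not be coercive in the input. Building on Rockafellar (1976), Hermosilla and Wolenski (2017) extended such a problem to arcs of bounded variation and obtained two value functions. For $\vartheta^{\rm ext}$ the first and last jumps must stay in the constraint set, while for $\mathbf v^{\rm ext}$ they may start or end outside it. The dual problem likewise has two value functions, $\omega^{\rm ext}$ and $\mathbf w^{\rm ext}$, and conjugation crosses the two types:
$$(\vartheta^{\rm ext})^*=\mathbf w^{\rm ext},\qquad (\mathbf v^{\rm ext})^*=\omega^{\rm ext}.$$

This crossing raises a question. A coercive problem without state constraints has a single value function, which is conjugate to that of its dual (Rockafellar and Wolenski, 2000). The smoothing of Goebel (2008) approximates any convex problem by problems of this kind, and it treats primal and dual alike. It therefore cannot always select the first type of extension, nor always the second. What does it converge to? More generally, what are the limits of convex approximations of a constrained impulsive problem?

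The closest earlier work is Hermosilla and Wolenski (2016), who proposed applying Goebel's smoothing to impulsive problems and investigated its limiting behavior. Duality and characteristics for problems over arcs of bounded variation are developed further in Pennanen and Perkkiö (2014) and Hermosilla and Wolenski (2019). Goebel (2004) studies perturbations of coercive problems without state constraints. We know of no earlier identification of the limit value function when both state constraints and impulses are present.

Two ideas that we use come from elsewhere. Resolving a jump into a curve is the graph completion of Bressan and Rampazzo (1988). Geodesic costs for fast transitions are familiar from phase transitions (Modica, 1987) and from vanishing viscosity limits (Mielke et al., 2012).

We answer the question for every time-independent convex Lagrangian satisfying two Slater conditions. Theorem 2.1 describes the limits of arbitrary epi-convergent convex approximations, with no assumption on their form or on the time scales they involve. Theorem 2.2 describes how conjugation acts on the limits of coercive unconstrained approximations. Theorem 2.3 computes the limits of two standard schemes. Each scheme gives a scale of value functions joining $\mathbf v^{\rm ext}$ to $\vartheta^{\rm ext}$, and the conjugacy relations above are the endpoint cases of the duality for the first scheme.

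Section 2 introduces the problems and states the results. Section 3 constructs arcs for the approximating problems, Section 4 proves the main results, and Section 5 lists some remaining questions.

### 1.1. Notation and preliminaries

We write $\mathcal F(\mathbb R^d)$ for the proper, lower semicontinuous (lsc), convex functions on $\mathbb R^d$, and $f^*$ for the conjugate of $f$. The indicator, support and distance functions of a set $\mathbf Z$ are $\delta_{\mathbf Z}$, $\sigma_{\mathbf Z}$ and $d_{\mathbf Z}$. Its recession cone is $\mathbf Z_\infty$. Closed balls are written $\mathbb B(z,r)$. For a symmetric matrix $M$ we set $f_M(z)=\frac12\langle Mz,z\rangle$. The Moreau envelope is
$$e_\alpha f(z)=\inf_{z'}\Big\{f(z')+\tfrac1{2\alpha}|z-z'|^2\Big\}.$$

The lower and upper epi-limits of $(f_k)$ at $z$ are the least values of $\liminf f_k(z_k)$ and $\limsup f_k(z_k)$ over sequences $z_k\to z$. We write $f_k\xrightarrow{e}f$ if both equal $f(z)$ for all $z$. We use the following facts (Rockafellar and Wets, 2009, Chapter 7 and Theorem 11.34).

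- Lower and upper epi-limits are lsc, and every sequence has an epi-convergent subsequence.
- The epi-limit at a point exists and equals a given value if every subsequence has a further subsequence with that epi-limit there.
- An epi-limit of convex functions is convex. If it is proper, the convergence is locally uniform on the interior of its domain.
- For $f_k,f\in\mathcal F(\mathbb R^d)$, we have $f_k\xrightarrow{e}f$ if and only if $f_k^*\xrightarrow{e}f^*$ (Wijsman's theorem).

The horizon $T>0$ is fixed and $\tau\in[0,T)$. The spaces of absolutely continuous arcs and of arcs of bounded variation are $\mathbf{AC}$ and $\mathbf{BV}$. For $x\in\mathbf{BV}$ we write $dx=\dot x\,dt+\pi_x\,d\mu$, with $\mu\ge0$ singular.

## 2. LQ, APPROXIMATING AND LIMIT PROBLEMS

Given $L\in\mathcal F(\mathbb R^{2n})$, the dual Lagrangian is $K(y,w)=L^*(w,y)$. The primal and dual state sets are
$$\mathbf X=\operatorname{cl}\{x\mid \exists v,\ L(x,v)<+\infty\},\qquad \mathbf Y=\operatorname{cl}\{y\mid\exists w,\ K(y,w)<+\infty\}.$$
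The recession function of $L$ in the direction $(0,v)$ equals $\sigma_{\mathbf Y}(v)$. This is the cost of a jump $v$.

**Hypothesis 1.** $L\in\mathcal F(\mathbb R^{2n})$, and the terminal cost $g:\mathbb R^n\to\mathbb R$ is convex with $g(b)/|b|\to+\infty$ as $|b|\to\infty$.

**Hypothesis 2.** There are $\bar x,\bar y\in\mathbf{AC}$ on $[0,T]$, with values in $\operatorname{int}\mathbf X$ and $\operatorname{int}\mathbf Y$ respectively, such that $\int_0^TL(\bar x,\dot{\bar x})\,dt$ and $\int_0^TK(\bar y,\dot{\bar y})\,dt$ are finite.

Both hypotheses are preserved when $(L,g)$ is replaced by $(K,g^*(-\,\cdot))$.

### 2.1. LQ problem

Let $\mathbf X$ and $\mathbf U$ be nonempty closed convex sets. Let $P,Q$ be positive definite and let $R$ be positive semidefinite.

**Problem 2.1** (LQ problem). *Minimize $\int_\tau^T[f_P(x)+f_R(u)]\,dt+f_Q(x(T))$ subject to $x(\tau)=\xi$, $\dot x=Ax+Bu$, $u(t)\in\mathbf U$ and $x(t)\in\mathbf X$.*

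The associated data are $g=f_Q$ and
$$L(x,v)=(f_P+\delta_{\mathbf X})(x)+(\operatorname{cl}\psi)(v-Ax),\qquad \psi(q)=\inf\{f_R(u)\mid u\in\mathbf U,\ Bu=q\}.\tag{1}$$
Put $\Theta=\ker R\cap\mathbf U_\infty$. If
$$\ker B\cap\Theta=\{0\},\tag{2}$$
then $\psi$ is lsc and $\sigma_{\mathbf Y}=\delta_{B\Theta}$ (Rockafellar, 1970, Theorem 9.2). We need (2) only in Theorem 2.3(b).

*Remark 2.1.* Hermosilla and Wolenski (2017) assume that $\operatorname{int}\mathbf Y\ne\emptyset$, and that some $x\in\mathbf{AC}$ with values in $\operatorname{int}\mathbf X$ satisfies $q:=\dot x-Ax\in B\mathbf U$. This implies Hypothesis 2.

Indeed, $K(y,w)=(f_P+\delta_{\mathbf X})^*(w+A^*y)+\psi^*(y)$ and the first term is finite, so $\bar y$ can be taken constant. To obtain $\bar x$, replace $q(t)$ by a fixed point of $B\mathbf U$ wherever $(\operatorname{cl}\psi)(q(t))>j$. The modified inputs tend to $q$ in $L^1$ as $j\to\infty$. For large $j$ the corresponding arc therefore stays in $\operatorname{int}\mathbf X$, and its cost is finite.

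### 2.2. Approximating problems and their duals

**Hypothesis 3.** $L_k\in\mathcal F(\mathbb R^{2n})$ and $L_k\xrightarrow{e}L$.

By Wijsman's theorem, the dual Lagrangians satisfy $K_k\xrightarrow{e}K$.

**Problem 2.2** (Approximating problem). *Find*
$$E^k_\tau(a,b)=\inf\Big\{\int_\tau^TL_k(x,\dot x)\,dt\ \Big|\ x\in\mathbf{AC},\ x(\tau)=a,\ x(T)=b\Big\}$$
*and $V^k_\tau(\xi)=\inf_b\{E^k_\tau(\xi,b)+g(b)\}$.*

The dual value function $W^k_\tau(\eta)$ is defined in the same way from $K_k$, the terminal cost $g^*(-\,\cdot)$ and the initial point $-\eta$.

We call $L_k$ *classical* if there are a constant $c$ and a proper, nondecreasing, superlinear function $\phi$ on $[0,\infty)$ such that, for all $x$ and $v$,
$$d_{\operatorname{dom}L_k(x,\cdot)}(0)\le c(1+|x|),\qquad L_k(x,v)\ge\phi(\max\{0,|v|-c|x|\})-c|x|.$$
In this case the Hamiltonian $H_k(x,y)=\sup_v\{\langle y,v\rangle-L_k(x,v)\}$ is finite and concave-convex. Moreover, $V^k_\tau$ and $W^k_\tau$ belong to $\mathcal F(\mathbb R^n)$ and are conjugate to each other (Rockafellar and Wolenski, 2000, Section 2 and Theorem 5.1, with time reversed).

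The limit $L$ does not record the cost of fast motion outside $\mathbf X$. To record it, put
$$\hat L_k(x,v,h)=hL_k(x,v/h)\quad\text{for }h>0,\qquad \hat L_k(x,v,h)=+\infty\quad\text{for }h\le 0.$$

**Definition 2.1.** The sequence $(L_k)$ has the *recession limit* $\rho$ if, for all $x$ and all $v\ne0$, the lower and upper epi-limits of $(\hat L_k)$ at $(x,v,0)$ both equal $\rho(x,v)$. We set $\rho(x,0)=0$.

### 2.3. Extended problems with a transition cost

Let $\rho$ be lsc, sublinear in $v$, and such that $\rho(x,v)\ge\sigma_{\mathbf Y}(v)$. For a Lipschitz curve $\gamma:[0,1]\to\mathbb R^n$ and an arc $x\in\mathbf{BV}$, put
$$\ell_\rho(\gamma)=\int_0^1\rho(\gamma,\dot\gamma)\,ds,\qquad J_\tau(x)=\int_{(\tau,T)}L(x,\dot x)\,dt+\int_{(\tau,T)}\sigma_{\mathbf Y}(\pi_x)\,d\mu .$$
The functional $J_\tau$ is convex and ignores jumps at $\tau$ and $T$. If $J_\tau(x)$ is finite, all one-sided limits of $x$, including $x(\tau^+)$ and $x(T^-)$, lie in $\mathbf X$.

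**Problem 2.3** (Extended problem with transition cost $\rho$). *Minimize*
$$\ell_\rho(\gamma_0)+J_\tau(x)+\ell_\rho(\gamma_1)$$
*over $x\in\mathbf{BV}$ and Lipschitz curves $\gamma_0$ from $a$ to $x(\tau^+)$ and $\gamma_1$ from $x(T^-)$ to $b$.*

We denote the infimum by $E^\rho_\tau(a,b)$ and set $V^\rho_\tau(\xi)=\inf_b\{E^\rho_\tau(\xi,b)+g(b)\}$. For a dual transition cost $\rho^\#$, the function $W^{\rho^\#}_\tau(\eta)$ is defined likewise from $K$, $\sigma_{\mathbf X}$, $g^*(-\,\cdot)$ and the initial point $-\eta$.

Two transition costs play a special role:
$$\rho_0(x,v)=\sigma_{\mathbf Y}(v),\qquad \rho_\infty(x,v)=\sigma_{\mathbf Y}(v)+\delta_{\mathbf X}(x)\quad(v\neq0),\qquad\rho_\infty(x,0)=0 .$$
A curve that meets $\mathbf X$ and has finite $\rho_\infty$-length stays in $\mathbf X$. For both costs, straight segments are optimal by Jensen's inequality. Hence
$$V^{\rho_0}_\tau=\mathbf v^{\rm ext}_\tau,\qquad V^{\rho_\infty}_\tau=\vartheta^{\rm ext}_\tau$$
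are the two value functions of Hermosilla and Wolenski (2017), in the Lagrangian form of their Section 3.1. We use these names for general $L$. The corresponding dual costs give $\mathbf w^{\rm ext}_\tau$ and $\omega^{\rm ext}_\tau$.

### 2.4. Main results

**Theorem 2.1.** *Under Hypotheses 1–3, some subsequence of $(L_k)$ has a recession limit. If $(L_k)$ has the recession limit $\rho$, then $\rho$ is lsc, is sublinear in $v$, and satisfies $\rho_0\le\rho\le\rho_\infty$. Moreover, for every $\tau\in[0,T)$,*
$$E^k_\tau\xrightarrow{e}E^\rho_\tau,\qquad V^k_\tau\xrightarrow{e}V^\rho_\tau .$$
*These limits are proper, lsc and convex, and the infima defining them are attained when finite.*

The same $\rho$ serves for all initial times and all terminal costs. For the constant sequence $L_k=L$ we have $\rho=\rho_\infty$. This recovers the fact that $\vartheta^{\rm ext}_\tau$ is the lsc envelope of the value function over $\mathbf{AC}$.

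To describe the dual limit, we associate with $\rho$ the set
$$\Omega=\{(x,y)\mid\langle y,v\rangle<\rho(x,v)\ \text{ for all }v\ne0\}.$$

**Theorem 2.2.** *Assume Hypotheses 1–3. Suppose that every $L_k$ is classical and that $(L_k)$ has the recession limit $\rho$. Then $(K_k)$ has the recession limit*
$$\rho^\#(y,w)=\sup\{\langle x,w\rangle\mid x\in\operatorname{int}\mathbf X\ \text{ or }\ (x,y)\notin\operatorname{cl}\Omega\},$$
*and $V^\rho_\tau$ and $W^{\rho^\#}_\tau$ are conjugate to each other for every $\tau\in[0,T)$.*

We now consider two schemes, both with classical Lagrangians. The first is defined for $\varepsilon,\alpha>0$ with $\varepsilon\alpha<1$ by
$$s_{\varepsilon,\alpha}L=(1-\varepsilon\alpha)\,e_\alpha L+\tfrac\varepsilon2|\cdot|^2 .$$
For $\varepsilon=\alpha$ this is Goebel's self-dual smoothing. The second applies to the LQ problem. It penalizes the state constraint and replaces $R$ by $R+\varepsilon I$:
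$$L_{\varepsilon,\alpha}(x,v)=f_P(x)+\tfrac1{2\alpha}d_{\mathbf X}(x)^2+\inf\{f_R(u)+\tfrac\varepsilon2|u|^2\mid u\in\mathbf U,\ Ax+Bu=v\}.$$

Given $\kappa\in[0,\infty]$ and one of the functions $N$ specified below, put
$$\rho_\kappa(x,v)=\sigma_{\mathbf Y}(v)+\kappa\,d_{\mathbf X}(x)N(v)\quad\text{if }\sigma_{\mathbf Y}(v)<+\infty,$$
and $\rho_\kappa(x,v)=+\infty$ otherwise. With the convention $\infty\cdot0=0$, this agrees with the earlier notation for $\kappa=0$ and $\kappa=\infty$.

**Theorem 2.3.** *Assume Hypotheses 1 and 2. Let $\varepsilon_k,\alpha_k\to0^+$ with $\sqrt{\varepsilon_k/\alpha_k}\to\kappa\in[0,\infty]$.*

*(a) The sequence $s_{\varepsilon_k,\alpha_k}L$ epi-converges to $L$ and has the recession limit $\rho_\kappa$ with $N(v)=|v|$. Its value functions epi-converge to $V^{\rho_\kappa}_\tau$. The conjugate of $V^{\rho_\kappa}_\tau$ is the dual value function with transition cost*
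$$\sigma_{\mathbf X}(w)+\kappa^{-1}d_{\mathbf Y}(y)|w| .$$

*(b) If $L$ is given by (1) and (2) holds, then $L_{\varepsilon_k,\alpha_k}$ epi-converges to $L$ and has the recession limit $\rho_\kappa$ with*
$$N(v)=\min\{|\theta|\mid\theta\in\Theta,\ B\theta=v\}.$$
*Its value functions epi-converge to $V^{\rho_\kappa}_\tau$.*

*(c) In both cases, if $\mathbf v^{\rm ext}_\tau(\xi)<\vartheta^{\rm ext}_\tau(\xi)$, then $\kappa\mapsto V^{\rho_\kappa}_\tau(\xi)$ is strictly increasing on $[0,\infty]$.*

Self-dual smoothing corresponds to $\kappa=1$. Its limit thus lies strictly between the two known extensions at every point where they differ.

**Corollary 2.1.** *Assume Hypotheses 1 and 2, and let $\tau\in[0,T)$.*

*(a) For every sequence satisfying Hypothesis 3, the lower and upper epi-limits of $(V^k_\tau)$ lie between $\mathbf v^{\rm ext}_\tau$ and $\vartheta^{\rm ext}_\tau$. Each bound is the limit for some classical sequence.*

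*(b) The kernels $E^k_\tau$ have one and the same epi-limit for all such sequences if and only if $\operatorname{dom}\sigma_{\mathbf Y}\subset\mathbf X_\infty\cap(-\mathbf X_\infty)$.*

The choice of approximation can change the value even at interior initial states.

*Example 2.1.* Let $n=1$, $A=R=0$, $B=P=Q=1$, $\mathbf X=[1,\infty)$ and $\mathbf U=(-\infty,0]$. Then $\mathbf Y=[0,\infty)$, Hypothesis 2 holds, and the two schemes have the same $\rho_\kappa$.

From $\xi\ge1$ it is optimal to jump to $1$ and stay there. A final descent to $b\le1$ costs $\frac\kappa2(1-b)^2+\frac12b^2$. Minimizing over $b$ gives
$$V^{\rho_\kappa}_\tau(\xi)=\frac{T-\tau}2+\frac{\kappa}{2(1+\kappa)}\qquad(\xi\ge1).$$
The last term is $0$ for $\mathbf v^{\rm ext}_\tau$ and $\frac12$ for $\vartheta^{\rm ext}_\tau$. For the limit of the self-dual smoothing it is $\frac14$.

## 3. SLOW AND FAST ARCS FOR THE APPROXIMATING PROBLEMS

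Hypotheses 1–3 are in force in this section. Every statement also holds for the dual data, and for the constant sequence $L_k=L$. Since the data do not depend on time, we take $\tau=0$ and omit the subscript.

**Lemma 3.1.** *Let $Z\subset\operatorname{int}\mathbf X$ be compact. There are a constant $c$ and, for large $k$, continuous maps $\bar v_k:Z\to\mathbb R^n$ with $|\bar v_k(x)|\le c$ and $L_k(x,\bar v_k(x))\le c$.*

*Let $Z'\subset\operatorname{int}\mathbf Y$ be compact. There is a constant $c$ such that, for large $k$,*
$$L_k(x,v)\ge\langle y,v\rangle-c(1+|x|)\qquad\forall y\in Z',\ \forall x,v\in\mathbb R^n.\tag{3}$$

*Proof.* Choose finitely many points $(x^i,v^i)\in\operatorname{dom}L$ with $Z\subset\operatorname{int}\operatorname{co}\{x^i\}$. Choose $(x^i_k,v^i_k)\to(x^i,v^i)$ with $L_k(x^i_k,v^i_k)\to L(x^i,v^i)$. For large $k$, the polytope $\operatorname{co}\{x^i_k\}$ contains $Z$. Triangulate it using only these points as vertices, and interpolate the $v^i_k$ affinely on each simplex. The bound on $L_k$ follows from convexity.

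The same argument for $K_k$ gives bounded $\bar w_k(y)$ with $K_k(y,\bar w_k(y))\le c$ on $Z'$. Fenchel's inequality then gives (3). ∎

### 3.1. Slow arcs

A *regular pair* $(z,\ell)$ consists of a $C^1$ arc $z:[0,T]\to\operatorname{int}\mathbf X$ and a continuous function $\ell$ with $L(z,\dot z)\le\ell$.

**Lemma 3.2.** *Let $x\in\mathbf{BV}$ take its values in a compact subset of $\operatorname{int}\mathbf X$, with $J(x)<+\infty$. There are regular pairs $(z^j,\ell^j)$ such that $z^j(0)\to x(0^+)$, $z^j(T)\to x(T^-)$ and $\int_0^T\ell^j\,dt\to J(x)$.*

*Proof.* Apply Lemma 3.1 to the constant sequence to get a field $\bar v$. Extend $x$ slightly beyond $(0,T)$, continuously at both ends, by solutions of $\dot x=\bar v(x)$. The signed measure $m=L(x,\dot x)\,dt+\sigma_{\mathbf Y}(\pi_x)\,d\mu$ is finite and has no atom at $0$ or $T$. For each $(p,y)\in\operatorname{dom}L^*$,
$$m\ge\big(\langle p,x\rangle-L^*(p,y)\big)\,dt+\langle y,dx\rangle.\tag{4}$$
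Let $z^j$ and $\ell^j$ be the convolutions of $x$ and $m$ with nonnegative mollifiers whose supports shrink to $\{0\}$. Convolving (4) and taking the supremum over $(p,y)$ gives $L(z^j,\dot z^j)\le\ell^j$. The values of $z^j$ lie in $\operatorname{int}\mathbf X$ by convexity. The three limits are standard properties of mollification. ∎

**Lemma 3.3.** *Let $(z,\ell)$ be a regular pair and let $a_k\to z(0)$. For large $k$ there are $C^1$ arcs $z_k$ with $z_k(0)=a_k$ such that, uniformly on $[0,T]$,*
$$z_k\to z,\qquad \dot z_k\to\dot z,\qquad L_k(z_k,\dot z_k)\le\ell+o(1).$$

*Proof.* Let $(p_k,q_k,\ell_k)(t)$ be the projection of $(z,\dot z,\ell)(t)$ onto $\operatorname{epi}L_k$. These functions are continuous. They converge uniformly to $(z,\dot z,\ell)$, because the distance functions of the sets $\operatorname{epi}L_k$ are $1$-Lipschitz and tend to zero on $\operatorname{epi}L$.

Choose $r>0$ with $Z=z([0,T])+\mathbb B(0,2r)\subset\operatorname{int}\mathbf X$, and take $\bar v_k$ from Lemma 3.1. For $0<\nu:=|x-p_k(t)|/r\le1$, put
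$$G_k(t,x)=(1-\nu)q_k(t)+\nu\,\bar v_k\Big(p_k(t)+\frac{x-p_k(t)}\nu\Big),$$
and put $G_k(t,p_k(t))=q_k(t)$. This field is continuous. By convexity of $L_k$, there is a constant $C$, independent of $k$, such that
$$|G_k(t,x)-q_k(t)|\le C\nu,\qquad L_k(x,G_k(t,x))\le\ell_k(t)+C\nu .$$

Peano's theorem gives a solution of $\dot z_k=G_k(t,z_k)$ with $z_k(0)=a_k$. It satisfies $|\dot z_k-\dot z|\le(C/r)|z_k-z|+o(1)$. By Gronwall's inequality, for large $k$ it stays in the domain of $G_k$ up to time $T$, and it converges uniformly to $z$. Hence $\nu\to0$ uniformly along $z_k$, which gives the other two assertions. ∎

### 3.2. Fast arcs

**Lemma 3.4.** *The lower and upper epi-limits of $(\hat L_k)$ at $(x,v,0)$ are at least $\sigma_{\mathbf Y}(v)$. Both equal $\sigma_{\mathbf Y}(v)$ if $x\in\mathbf X$.*

*Proof.* By (3), the lower limit is at least $\langle y,v\rangle$ for every $y\in\operatorname{int}\mathbf Y$. This proves the first claim.

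If $(x,\bar v)\in\operatorname{dom}L$ and $h>0$, the upper limit at $(x,v+h\bar v,h)$ is at most
$$hL(x,\bar v+v/h)\le hL(x,\bar v)+\sigma_{\mathbf Y}(v).$$
The upper limit is lsc. We may therefore let $h\to0$ and then pass to any $x\in\mathbf X$. ∎

For the rest of this section, $(L_k)$ has the recession limit $\rho$. By Lemma 3.4, $\rho_0\le\rho\le\rho_\infty$. The function $\rho$ is positively homogeneous in $v$. It is lsc where $v\ne0$ because it is an epi-limit, and where $v=0$ because $\rho\ge\sigma_{\mathbf Y}$.

Definition 2.1 provides cheap velocities only at a sequence of points. The next lemma uses convexity to spread them over a fixed ball. Given $x_0\in\operatorname{int}\mathbf X$ and $\lambda\in(0,1)$, choose $r>0$ with $\mathbb B(x_0,3r)\subset\operatorname{int}\mathbf X$ and put
$$\Phi(x)=(1-\lambda)x+\lambda x_0 .$$

**Lemma 3.5.** *Let $v\ne0$ and $\rho(x,v)<+\infty$. There are $h_k\to0^+$ and, for large $k$, continuous fields $F_k$ on $\mathbb B(\Phi(x),2\lambda r)$ such that, uniformly on this ball,*
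$$h_kF_k(x')\to(1-\lambda)v,\qquad h_kL_k(x',F_k(x'))\le(1-\lambda)\rho(x,v)+o(1).$$
*Consequently, for all $x$ and $v$,*
$$\rho(x',v)\le\rho(x,v)\qquad\text{whenever }|x'-\Phi(x)|\le2\lambda r.\tag{5}$$

*Proof.* Take $(x_k,v_k,h_k)\to(x,v,0)$ with $\hat L_k(x_k,v_k,h_k)\to\rho(x,v)$. For $x'$ in the ball and large $k$, the point $x''=(x'-(1-\lambda)x_k)/\lambda$ lies in $\mathbb B(x_0,3r)$. With $\bar v_k$ from Lemma 3.1, put
$$F_k(x')=(1-\lambda)v_k/h_k+\lambda\bar v_k(x'').$$
Convexity gives $h_kL_k(x',F_k(x'))\le(1-\lambda)\hat L_k(x_k,v_k,h_k)+\lambda ch_k$. This proves the first claim.

Testing Definition 2.1 with the sequence $(x',h_kF_k(x'),h_k)$ gives $\rho(x',(1-\lambda)v)\le(1-\lambda)\rho(x,v)$, which is (5). ∎

Write $\Omega(x)=\{y\mid(x,y)\in\Omega\}$. The set $\Omega$ is open, since $\rho$ is lsc and the unit sphere is compact. It contains $\mathbb R^n\times\operatorname{int}\mathbf Y$.

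**Lemma 3.6.** *The function $\rho(x,\cdot)$ is sublinear, and it is the support function of $\Omega(x)$. Moreover, $(x,y)\in\Omega$ if and only if there are a constant $c$ and a neighborhood of $(x,y)$ on which, for all large $k$,*
$$L_k(x',w)\ge\langle y',w\rangle-c\qquad\forall w\in\mathbb R^n.\tag{6}$$

*Proof.* We first prove subadditivity. Let $\rho(x,v^1)$ and $\rho(x,v^2)$ be finite. We may assume that $v^1$, $v^2$ and $v^1+v^2$ are nonzero; the case $v^1+v^2=0$ follows from $\rho\ge\sigma_{\mathbf Y}$.

Take $h^i_k$ and $F^i_k$ from Lemma 3.5, and evaluate the fields at $x'=\Phi(x)$. By convexity,
$$\hat L_k\big(x',\,h^1_kF^1_k+h^2_kF^2_k,\,h^1_k+h^2_k\big)\le h^1_kL_k(x',F^1_k)+h^2_kL_k(x',F^2_k).$$
Hence $\rho(\Phi(x),v^1+v^2)\le\rho(x,v^1)+\rho(x,v^2)$. Letting $\lambda\to0$ gives subadditivity.

Thus $\rho(x,\cdot)$ is the support function of a closed convex set whose interior is $\Omega(x)$. This interior is nonempty, so it has the same support function.

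If (6) holds, then $\rho(x,v)\ge\langle y',v\rangle$ for all $y'$ near $y$. Therefore $(x,y)\in\Omega$.

For the converse, it suffices to prove (6) for each fixed $y'\in\Omega(x)$ and all $x'$ near $x$, since $y$ is interior to a simplex with vertices in $\Omega(x)$. If this failed, there would be, along a subsequence, $x_k\to x$ and $w_k$ with $L_k(x_k,w_k)-\langle y',w_k\rangle\to-\infty$. By (3), $|w_k|\to\infty$. Put $h_k=1/|w_k|$ and assume that $h_kw_k\to v$. Then $|v|=1$ and $\rho(x,v)\le\langle y',v\rangle$, a contradiction. ∎

**Lemma 3.7.** *Let $\gamma$ be a Lipschitz curve with $\ell_\rho(\gamma)<+\infty$. Let $x_0\in\operatorname{int}\mathbf X$ and $\beta\in(0,1)$, and put $\gamma^\beta=(1-\beta)\gamma+\beta x_0$. There are times $t_k\to0$ with the following property. For any $a_k\to\gamma^\beta(0)$ and large $k$, there are arcs $x_k\in\mathbf{AC}$ on $[0,t_k]$ with*
$$x_k(0)=a_k,\qquad x_k(t_k)\to\gamma^\beta(1),\qquad\limsup_k\int_0^{t_k}L_k(x_k,\dot x_k)\,dt\le(1-\beta)\ell_\rho(\gamma).$$

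*Proof.* Choose $\lambda$ with $(1-\lambda)^2=1-\beta$, so that $\gamma^\beta=\Phi\circ\Phi\circ\gamma$. Divide $[0,1]$ into finitely many intervals $I_j=[s_j,s_{j+1}]$ on which $|\gamma(s)-\gamma(s_j)|\le\lambda r$. Put
$$x^j=\Phi(\gamma(s_j)),\qquad v^j=(1-\lambda)\big(\gamma(s_{j+1})-\gamma(s_j)\big).$$
By Jensen's inequality and (5),
$$\rho(x^j,v^j)\le(1-\lambda)\int_{I_j}\rho(x^j,\dot\gamma)\,ds\le(1-\lambda)\int_{I_j}\rho(\gamma,\dot\gamma)\,ds .$$

If $v^j=0$, we skip the interval $I_j$ and put $h^j_k=0$. Otherwise take $h^j_k$ and $F^j_k$ from Lemma 3.5 for $(x^j,v^j)$. Start from any points converging to $\Phi(x^j)=\gamma^\beta(s_j)$, and follow $\dot x=F^j_k(x)$ for the time $h^j_k$. Since $|v^j|\le\lambda r$, the solutions remain in $\mathbb B(\Phi(x^j),2\lambda r)$ for large $k$. Their endpoints tend to
$$\gamma^\beta(s_j)+(1-\lambda)v^j=\gamma^\beta(s_{j+1}),$$
and their cost is at most $(1-\lambda)\rho(x^j,v^j)+o(1)$.

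Concatenating these arcs proves the lemma, with $t_k=\sum_jh^j_k$. ∎

## 4. PROOF OF MAIN RESULTS

We continue to take $\tau=0$.

### 4.1. Proof of Theorem 2.1

Any subsequence along which $(\hat L_k)$ epi-converges has a recession limit. The stated properties of $\rho$ were proved in Section 3.2. It remains to study $E^k$ and $V^k$.

*Step 1: a priori bounds.* Apply Lemmas 3.2 and 3.3 to $K_k$ and $\bar y$. For large $k$ we obtain $C^1$ arcs $y_k$, with values in a fixed compact subset of $\operatorname{int}\mathbf Y$, such that $|\dot y_k|\le c$ and $K_k(y_k,\dot y_k)\le c$. For any $x_k\in\mathbf{AC}$, Fenchel's inequality gives
$$\Lambda_k:=L_k(x_k,\dot x_k)-\frac d{dt}\langle y_k,x_k\rangle+c\ge0.\tag{7}$$
Applying (3) on a ball of fixed radius $r$ about $y_k(t)$ gives
$$r|\dot x_k|\le\Lambda_k+C(1+|x_k|).\tag{8}$$

Suppose that $x_k(0)$ is bounded and that one of the following holds:

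- $x_k(T)$ is bounded and $\int_0^TL_k(x_k,\dot x_k)\,dt$ is bounded above;
- $\int_0^TL_k(x_k,\dot x_k)\,dt+g(x_k(T))$ is bounded above.

Then $\int_0^T\Lambda_k\,dt$ is bounded. In the second case this uses that $g(b)+\langle y_k(T),b\rangle$ is bounded below, uniformly in $k$ and $b$.

By (8) and Gronwall's inequality, the arcs $x_k$ are uniformly bounded and have uniformly bounded variation. By (7), the measures $m_k=L_k(x_k,\dot x_k)\,dt$ have uniformly bounded total variation. In particular, the costs cannot tend to $-\infty$.

*Step 2: the lower bound.* Let $x_k(0)\to a$ and $x_k(T)\to b$, with $m_k([0,T])$ bounded above. Pass to a subsequence realizing $\liminf m_k([0,T])$. By Step 1 and Helly's theorem, we may assume that $x_k\to x\in\mathbf{BV}$ pointwise and that $m_k\to m$ weakly$^*$ on $[0,T]$. We construct curves $\gamma_0,\gamma_1$, admissible in Problem 2.3, such that
$$m((0,T))\ge J(x),\qquad m(\{0\})\ge\ell_\rho(\gamma_0),\qquad m(\{T\})\ge\ell_\rho(\gamma_1).\tag{9}$$

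For $(p,y)\in\operatorname{dom}L^*$, choose $(p_k,q_k)\to(p,y)$ with $L_k^*(p_k,q_k)\to L^*(p,y)$. Passing to the limit in Fenchel's inequality shows that $m$ satisfies (4) on $(0,T)$. Use a countable family of points $(p,y)$ that is dense in the graph of $L^*$, and compare absolutely continuous and singular parts separately. This gives
$$m\ge L(x,\dot x)\,dt+\sigma_{\mathbf Y}(\pi_x)\,d\mu\quad\text{on }(0,T),$$
which proves the first inequality in (9).

By a diagonal argument, there are $t_k\to0^+$ with $x_k(t_k)\to x(0^+)$ and $m_k([0,t_k])\to m(\{0\})$. Define an increasing bijection $\varsigma_k:[0,t_k]\to[0,1]$ by
$$\varsigma_k(t)=\frac{t/t_k+\int_0^t|\dot x_k|}{1+\int_0^{t_k}|\dot x_k|}.$$
The curves $\gamma^k=x_k\circ\varsigma_k^{-1}$ are uniformly Lipschitz. Along a subsequence they converge uniformly to a curve $\gamma_0$ from $a$ to $x(0^+)$, and their derivatives converge weakly$^*$. We may also assume that the images of $m_k|_{[0,t_k]}$ under $\varsigma_k$ converge weakly$^*$ to a measure $\nu$ on $[0,1]$. Its total mass is $m(\{0\})$.

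For $y\in\mathbb Q^n$, let $O_y=\{s\mid y\in\Omega(\gamma_0(s))\}$. These sets are relatively open and cover $[0,1]$. Near any point of $O_y$, inequality (6) applies to $\gamma^k$ for large $k$. Its constant term contributes a mass of at most $|c|t_k$, which tends to zero. Hence
$$\nu\ge\langle y,\dot\gamma_0\rangle\,ds\quad\text{on }O_y .$$
It follows that the singular part of $\nu$ is nonnegative. By Lemma 3.6, the density of $\nu$ is almost everywhere at least
$$\sup\{\langle y,\dot\gamma_0(s)\rangle\mid y\in\Omega(\gamma_0(s))\cap\mathbb Q^n\}=\rho(\gamma_0(s),\dot\gamma_0(s)).$$
This proves the second inequality in (9). The third follows by the same argument on intervals $[T-t_k,T]$.

Adding the three inequalities shows that the lower epi-limit of $(E^k)$ is at least $E^\rho$.

*Step 3: the upper bound.* Let $(\gamma_0,x,\gamma_1)$ be admissible for $(a,b)$, with finite cost $\mathcal C$, and fix $\beta\in(0,1)$. The arc $(1-\beta)x+\beta\bar x$ takes its values in a compact subset of $\operatorname{int}\mathbf X$. By Lemma 3.2, there is a regular pair $(z,\ell)$ with
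$$\int_0^T\ell\,dt\le(1-\beta)J(x)+\beta J(\bar x)+\beta$$
and
$$z(0)=(1-\beta)x(0^+)+\beta x_0,\qquad z(T)=(1-\beta)x(T^-)+\beta x_1 .$$
Here $x_0,x_1\in\operatorname{int}\mathbf X$ lie within distance $1$ of $\bar x(0)$ and $\bar x(T)$ respectively.

Let $t_k$ and $t_k'$ be the times given by Lemma 3.7 for $(\gamma_0,x_0)$ and $(\gamma_1,x_1)$. Starting at $a^\beta=(1-\beta)a+\beta x_0$, concatenate three arcs:

1. the arc of Lemma 3.7 for $\gamma_0$, whose endpoint tends to $z(0)$;
2. the arc of Lemma 3.3 from that endpoint, followed for the time $T-t_k-t'_k$, whose endpoint tends to $z(T)$;
3. the arc of Lemma 3.7 for $\gamma_1$, whose endpoint tends to $b^\beta=(1-\beta)b+\beta x_1$.

The upper epi-limit of $(E^k)$ at $(a^\beta,b^\beta)$ is therefore at most $(1-\beta)\mathcal C+\beta(J(\bar x)+1)$. This epi-limit is lsc, and $(a^\beta,b^\beta)\to(a,b)$ as $\beta\to0$. So its value at $(a,b)$ is at most $\mathcal C$. Together with Step 2, this proves $E^k\xrightarrow{e}E^\rho$.

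*Step 4: value functions and attainment.* Since $g$ is continuous, Step 3 shows that the upper epi-limit of $(V^k)$ is at most $V^\rho$.

Conversely, suppose that $\xi_k\to\xi$ and $\liminf V^k(\xi_k)<c$. Along a subsequence, choose arcs starting at $\xi_k$ with total cost less than $c$. By Step 1, we may assume that their endpoints converge to some $b$. Step 2 then gives $E^\rho(\xi,b)+g(b)\le c$. Thus $V^k\xrightarrow{e}V^\rho$.

Both limits are lsc and convex, as epi-limits of convex functions. They never take the value $-\infty$, by Step 1. They are not identically $+\infty$, because $J(\bar x)$ is finite. Finally, applying Step 2 to arcs whose costs tend to a finite value $E^\rho(a,b)$ or $V^\rho(\xi)$ produces a minimizer. ∎

### 4.2. Proof of Theorem 2.2

Pass to any subsequence along which $(K_k)$ has a recession limit $\rho'$, and put
$$\Omega'=\{(x,y)\mid\langle x,w\rangle<\rho'(y,w)\ \text{ for all }w\ne0\}.$$
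The Hamiltonian of $K_k$ is $(y,x)\mapsto-H_k(x,y)$. By Lemma 3.6, $\Omega$ consists of the points near which the $H_k$ are eventually uniformly bounded above. Likewise, $\Omega'$ consists of the points near which they are eventually uniformly bounded below. We claim that
$$\Omega'=(\operatorname{int}\mathbf X\times\mathbb R^n)\cup(\mathbb R^{2n}\setminus\operatorname{cl}\Omega).\tag{10}$$

The first set on the right lies in $\Omega'$ because $\rho'\ge\sigma_{\mathbf X}$. Now let $(x,y)\notin\operatorname{cl}\Omega$. Write $x=\Phi(x^1)$, with $\lambda$ so small that $(x^1,y)\notin\operatorname{cl}\Omega$. Then $y\notin\operatorname{cl}\Omega(x^1)$, so there is $v\neq0$ with $\rho(x^1,v)<\langle y,v\rangle$. The fields of Lemma 3.5 give, uniformly for $(x',y')$ near $(x,y)$,
$$h_kH_k(x',y')\ge(1-\lambda)\big(\langle y',v\rangle-\rho(x^1,v)\big)-o(1).$$
The right-hand side is positive on a small neighborhood for large $k$. Hence $(x,y)\in\Omega'$.

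For the reverse inclusion, we first show that
$$\Omega\cap\Omega'\subset\mathbf X\times\mathbf Y.\tag{11}$$
Near a point $(x,y)$ of this intersection, the $H_k$ are uniformly bounded. Subgradients $v_k$ of $H_k(x,\cdot)$ at $y$ are therefore bounded, and so is $L_k(x,v_k)=\langle y,v_k\rangle-H_k(x,y)$. By Hypothesis 3, $x\in\mathbf X$. The same argument for $K_k$ gives $y\in\mathbf Y$.

Now let $(x,y)\in\Omega'\cap\operatorname{cl}\Omega$. Since $\Omega'$ is open, (11) gives $y\in\mathbf Y$. If $x\notin\operatorname{int}\mathbf X$, then $\Omega'$ contains a nearby point $(x',y')$ with $x'\notin\mathbf X$ and $y'\in\operatorname{int}\mathbf Y$. This point also lies in $\Omega$, contrary to (11). So $x\in\operatorname{int}\mathbf X$, and (10) is proved.

By (10) and Lemma 3.6, $\rho'=\rho^\#$. This does not depend on the subsequence, so the whole sequence $(K_k)$ has the recession limit $\rho^\#$.

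Theorem 2.1 gives $V^k\xrightarrow{e}V^\rho$ and $W^k\xrightarrow{e}W^{\rho^\#}$. Since $W^k=(V^k)^*$, Wijsman's theorem completes the proof. ∎

### 4.3. Proof of Theorem 2.3

Write $\kappa_k=\sqrt{\varepsilon_k/\alpha_k}$. Both schemes epi-converge to $L$. Indeed, up to factors tending to $1$ and terms vanishing locally uniformly, the first is $e_{\alpha_k}L$, which increases to $L$ as $\alpha_k$ decreases to $0$. For the second, the lower bound follows from the lower semicontinuity of $\psi$. The upper bound follows by keeping $x$ and $u$ fixed.

By Lemma 3.4, it remains to compute the recession limit at points with $x\notin\mathbf X$, $v\ne0$ and $\sigma_{\mathbf Y}(v)<+\infty$. The upper bound is needed only for $\kappa<\infty$.

*(a)* Let $L_k=s_{\varepsilon_k,\alpha_k}L$. For $\beta\in(0,1)$, the definition of the envelope gives
$$e_\alpha L(x,w)\ge\frac{1-\beta}{2\alpha}d_{\mathbf X}(x)^2+e_{\alpha/\beta}L(x,w).$$
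Let $(x_k,v_k,h_k)\to(x,v,0)$ with $h_k>0$. By the inequality of arithmetic and geometric means,
$$\hat L_k(x_k,v_k,h_k)\ge(1-\varepsilon_k\alpha_k)\,h_k\,e_{\alpha_k/\beta}L(x_k,v_k/h_k)+\sqrt{(1-\varepsilon_k\alpha_k)(1-\beta)}\;\kappa_k\,d_{\mathbf X}(x_k)|v_k| .$$
Lemma 3.4, applied to the sequence $e_{\alpha_k/\beta}L$, shows that the lower limit of the first term is at least $\sigma_{\mathbf Y}(v)$. Letting $\beta\to0$ gives the lower bound $\rho_\kappa(x,v)$.

For the upper bound, take $(x',\bar v)\in\operatorname{dom}L$ and put
$$h_k=\sqrt{\varepsilon_k\alpha_k}\,\frac{|v|}{|x-x'|},\qquad v_k=v+h_k\bar v .$$
Test the envelope at $(x',\bar v+v/h_k)$, where $L$ is at most $L(x',\bar v)+\sigma_{\mathbf Y}(v)/h_k$. This gives
$$\hat L_k(x,v_k,h_k)\le\sigma_{\mathbf Y}(v)+\frac{h_k}{2\alpha_k}|x-x'|^2+\frac{\varepsilon_k}{2h_k}|v_k|^2+o(1).$$
The right-hand side tends to $\sigma_{\mathbf Y}(v)+\kappa|x-x'||v|$. Taking the infimum over $x'$ proves that the recession limit is $\rho_\kappa$. Theorem 2.1 gives the convergence of the value functions.

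To identify the dual, put $\omega=1-\varepsilon\alpha$. Completing the square gives
$$s_{\varepsilon,\alpha}L(z)=\inf_{z'}\Big\{\omega L(z')+\frac{\omega\varepsilon}2|z'|^2+\frac1{2\alpha}|z-\omega z'|^2\Big\}.$$
Therefore
$$(s_{\varepsilon,\alpha}L)^*=\omega\,e_\varepsilon(L^*)+\tfrac\alpha2|\cdot|^2=s_{\alpha,\varepsilon}(L^*).$$
So $K_k=s_{\alpha_k,\varepsilon_k}K$. By the computation above, its recession limit is $\sigma_{\mathbf X}(w)+\kappa^{-1}d_{\mathbf Y}(y)|w|$. Theorem 2.2 gives the conjugacy.

*(b)* Let $L_k=L_{\varepsilon_k,\alpha_k}$. Suppose that $(x_k,v_k,h_k)\to(x,v,0)$ with $\hat L_k(x_k,v_k,h_k)$ bounded above. Let $u_k$ attain the infimum in $L_k(x_k,v_k/h_k)$, and put $\theta_k=h_ku_k$. Then
$$\theta_k\in h_k\mathbf U,\qquad B\theta_k\to v,\qquad f_R(\theta_k)\to0 .$$
If $(\theta_k)$ were unbounded, the vectors $\theta_k/|\theta_k|$ would have a cluster point in $\ker B\cap\Theta$, contrary to (2). So $(\theta_k)$ is bounded, and each cluster point $\theta$ satisfies $\theta\in\Theta$ and $B\theta=v$. The lower bound now follows from
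$$\hat L_k(x_k,v_k,h_k)\ge\frac{h_k}{2\alpha_k}d_{\mathbf X}(x_k)^2+\frac{\varepsilon_k}{2h_k}|\theta_k|^2\ge\kappa_k\,d_{\mathbf X}(x_k)|\theta_k| .$$

For the upper bound, let $\theta$ attain $N(v)$ and fix $\bar u\in\mathbf U$. Put
$$h_k=\sqrt{\varepsilon_k\alpha_k}\,\frac{|\theta|}{d_{\mathbf X}(x)},\qquad u_k=\bar u+\frac\theta{h_k},\qquad v_k=h_k(Ax+Bu_k).$$
Then $u_k\in\mathbf U$, $f_R(u_k)=f_R(\bar u)$ and $v_k\to v$. Hence $\limsup\hat L_k(x,v_k,h_k)\le\kappa\,d_{\mathbf X}(x)|\theta|$. Theorem 2.1 now applies.

*(c)* Write $V(\kappa)=V^{\rho_\kappa}(\xi)$, and assume $V(0)<V(\infty)$. In both cases $N$ is positively homogeneous, and it is finite and positive on $\operatorname{dom}\sigma_{\mathbf Y}\setminus\{0\}$. By Theorem 2.1 there is a minimizer for $V(0)$, with arc $x^0$ and final point $b^0$. Using $x^0$ with straight transition curves shows that $V(\kappa)<+\infty$ for all $\kappa<\infty$.

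We first show that $V(\kappa)<V(\infty)$ for $\kappa<\infty$. We may suppose that $V(\infty)$ is finite, with minimizer $(x^1,b^1)$. Then $\xi,b^1\in\mathbf X$. For $\beta\in(0,1)$, put
$$x=(1-\beta)x^1+\beta x^0,\qquad b=(1-\beta)b^1+\beta b^0,\qquad b'=(1-\beta)b^1+\beta x^0(T^-)\in\mathbf X .$$
Let $\gamma_0$ be the segment from $\xi$ to $x(0^+)$. Let $\gamma_1$ be the segment from $x(T^-)$ to $b'$, followed by the segment from $b'$ to $b$.

Only the last segment can leave $\mathbf X$. Its displacement is $\beta(b^0-x^0(T^-))$, so along it the integral of $d_{\mathbf X}N$ is $O(\beta^2)$. All other terms are estimated by convexity, and we obtain
$$V(\kappa)\le(1-\beta)V(\infty)+\beta V(0)+C\kappa\beta^2 .$$
The right-hand side is less than $V(\infty)$ for small $\beta$.

Finally, let $\kappa<\kappa'<\infty$. Take a minimizer for $V(\kappa')$ and put
$$\mathcal P=\sum_{i=0}^1\int_0^1d_{\mathbf X}(\gamma_i)N(\dot\gamma_i)\,ds .$$
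If $\mathcal P=0$, both curves stay in $\mathbf X$. Then $V(\infty)\le V(\kappa')$, which we have just excluded. So $\mathcal P>0$, and $V(\kappa)\le V(\kappa')-(\kappa'-\kappa)\mathcal P<V(\kappa')$. ∎

### 4.4. Proof of Corollary 2.1

Every subsequence of $(L_k)$ has a further subsequence with a recession limit $\rho$, and $\rho_0\le\rho\le\rho_\infty$. By Theorem 2.1, the lower and upper epi-limits of $(E^k)$ lie between $E^{\rho_0}$ and $E^{\rho_\infty}$, and similarly for $(V^k)$. Theorem 2.3(a), with $\kappa=0$ and $\kappa=\infty$, shows that both bounds occur. This proves (a). It also reduces (b) to deciding when $E^{\rho_0}=E^{\rho_\infty}$.

These two kernels agree on $\mathbf X\times\mathbf X$, and $E^{\rho_\infty}=+\infty$ elsewhere. Suppose that $\operatorname{dom}\sigma_{\mathbf Y}\subset\mathbf X_\infty\cap(-\mathbf X_\infty)$. Then no jump of finite cost can enter or leave $\mathbf X$, so $E^{\rho_0}$ is also infinite off $\mathbf X\times\mathbf X$.

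Otherwise, there is $d\in\operatorname{dom}\sigma_{\mathbf Y}$ such that $d$ or $-d$ is not in $\mathbf X_\infty$. For large $s$, the point $(\bar x(0)-sd,\ \bar x(T)+sd)$ then lies outside $\mathbf X\times\mathbf X$, while $E^{\rho_0}$ is finite there. ∎

## 5. CONCLUSIONS AND FUTURE WORK

Under the two Slater conditions, convex approximations of a time-independent constrained impulsive problem always reproduce the known cost inside the time interval. At the initial and final times they can leave a finite trace, which is a Finsler distance determined by their recession limit. The value functions $\mathbf v^{\rm ext}$ and $\vartheta^{\rm ext}$ are the least and the greatest of the resulting limits.

In the LQ problem, under (2), penalizing the state constraint while replacing $R$ by $R+\varepsilon I$ recovers $\vartheta^{\rm ext}$ when $\varepsilon/\alpha\to\infty$. If this ratio has a finite limit, the limit value is strictly smaller than $\vartheta^{\rm ext}$ wherever the two known extensions differ.

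We have not given an intrinsic characterization of the functions $\rho$ that occur as recession limits, and we have not obtained rates of convergence. Time-dependent approximations are also left open, since the constructions of Section 3 use time invariance.
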